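# How Strong Must the Weakest Input Be? Sharp Worst-Case Thresholds for Indirect Rank-Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect rank-minimization (Goodrich 2009) infers the number $r$ of inputs behind $n$ outputs by choosing error variances that make a set of eigenvalues as unequal as possible. This paper determines how far its guarantees can be improved, for the global optimum in a population with uncorrelated errors. Let $\pi_r$ be the smallest positive eigenvalue of the correlation matrix corrected for attenuation. For the generalized entropy index with constant $0<c<1$, the true error variances are the unique optimum whenever $\pi_r^c\le\pi_r-1$. No lower threshold on $\pi_r$ is valid for all $n$ and $r$. For the Theil index ($c=1$) the condition is $\pi_r\ln\pi_r\ge1+\ln n$, and for fixed $r\ge2$ and large $n$ this threshold is within $2/(r-1)$ of the best possible. In particular, a large $n/r$ does not justify the Theil index: in some identified models with two inputs, it reports at least $(1-o(1))\ln n/\ln\ln n$ of them.

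These results come from a sharp inequality for transfers among eigenvalues and from a construction, using some outputs with small communalities, that attains it in the limit. For the second version of the algorithm, which uses factor score determinacies, we show that the threshold on the smallest determinacy tends to $c^{1/(1-c)}$ as the largest leverage of any output tends to zero.

## 1 Introduction

Suppose a researcher runs a program on a very large sample and is told that three variables generated the data. What would have to be true of the population for us to believe it? The indirect rank-minimization algorithm (IRMA) of Goodrich (2009) is such a program. It chooses error variances to maximize an index of inequality among the eigenvalues of a scale-free reduced matrix, in the hope of driving as many of them as possible to zero.

Goodrich (2009) offers three guarantees in the population. If $r=1$, any index that satisfies the transfer axiom will do (corollary 7). For any given population, the generalized entropy index will do if its tuning constant $c$ is small enough (theorem 8). And $c=1$ will do as $n/r\to\infty$ (theorem 10). None of these says whether a particular $c$ works at a particular $n$ when $r>1$. The simulations in that paper contain a clue, however, because the failures tend to occur when the $r$th eigenvalue is small.

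We find how large that eigenvalue must be in the worst case. For $c=1/2$, the answer is $(3+\sqrt5)/2\approx2.618$. At or above this value, the global optimum is the truth for every $n$, every $r$, and every pattern of loadings and error variances. Just below it, there are identified models in which the optimum overstates $r$ by sixty percent, with spurious eigenvalues close to one. For $c=1$ the threshold grows with $n$, so the third guarantee is false for general sequences of models. The first guarantee cannot be extended to $r=2$ by any continuous index that satisfies the transfer axiom.

The next section discusses earlier work. We then describe the model, state the results, and give some numerical values. Proofs are collected in the Technical Appendix.

## 2 Doesn't Existing Theory Answer This Question?

The closest result concerns a different estimator. Saunderson, Chandrasekaran, Parrilo and Willsky (2012, proposition 3.1 and theorem 4.2) prove that minimizing the trace of the reduced covariance matrix recovers the error variances if the projector onto its column space has all diagonal entries below $1/2$. They also prove that $1/2$ cannot be raised. When $\pi_r>2$, their condition holds in the units in which every output has common variance one, and the number 2 appears in our results as well. But the researcher does not know those units. Moreover, their argument is a duality certificate for a linear objective, whereas the IRMA has a nonconvex objective and changes its units with every proposal.

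There is also a literature on minimizing sums of fractional powers of singular values, with recovery conditions due to Oymak, Mohan, Fazel and Hassibi (2011) and Yue and So (2016), among others. Those conditions require that no nonzero matrix of low rank be invisible to the measurements. In factor analysis the whole diagonal of the reduced matrix is unobserved, and a diagonal matrix can have rank one, so the conditions never hold. The methods of ten Berge and Kiers (1991) and Bertsimas, Copenhaver and Mazumder (2017) optimize the trailing eigenvalues for a chosen rank. They do not face the difficulty studied here, which is that the IRMA also rewards inequality among the leading eigenvalues.

Finally, Guttman's (1954) lower bound, which counts the eigenvalues of the correlation matrix that exceed one, equals $r$ whenever $\pi_r>1$. This connection goes back to alpha factor analysis (Kaiser and Caffrey 1965). Thus our positive results on $\pi_r$ do not enlarge the class of populations in which $r$ can be found. They say when the IRMA finds it along with the error variances. By the same token, all our counterexamples are populations in which counting eigenvalues gives the right answer and the IRMA does not.

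## 3 Population Model

A *model* consists of an $n\times r$ matrix $V$ of rank $r<n$ whose rows have unit length, together with a diagonal matrix $\Theta$ with $0<\Theta_{ii}<1$. The correlation matrix of the outputs is

$$\Sigma=(I-\Theta)^{1/2}\,\Pi\,(I-\Theta)^{1/2}+\Theta,\qquad \Pi=VV'.$$

The numbers $1-\Theta_{ii}$ are the communalities. An *open set of models* means a nonempty open set of pairs $(V,\Theta)$ with $n$ and $r$ fixed. We write $X\preceq Y$ if $Y-X$ is positive semi-definite (PSD), and we list eigenvalues in non-increasing order.

A diagonal proposal $\widetilde\Theta$ is *admissible* if $0\preceq\widetilde\Theta\preceq\Sigma$. The admissible proposals form a compact set $\mathcal T$. A model is *identified* if $\Theta$ is the only member of $\mathcal T$ that minimizes the rank of $\Sigma-\widetilde\Theta$.

The IRMA has two versions. The first uses the eigenvalues $\widetilde\pi_j$ of

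$$\widetilde\Pi=(I-\widetilde\Theta)^{-1/2}(\Sigma-\widetilde\Theta)(I-\widetilde\Theta)^{-1/2},$$

which sum to $n$. The second uses the eigenvalues $\widetilde\delta_j$ of $I-\widetilde\Theta^{1/2}\Sigma^{-1}\widetilde\Theta^{1/2}$. Symbols without tildes denote values at $\widetilde\Theta=\Theta$. Each version maximizes over $\mathcal T$ the dispersion

$$D_c(\mathbf x)=\frac{1}{c(c-1)n}\sum_{j=1}^n\left[\left(\frac{x_j}{\bar x}\right)^c-1\right]\quad(0<c<1),\qquad D_1(\mathbf x)=\frac1n\sum_{j=1}^n\frac{x_j}{\bar x}\ln\frac{x_j}{\bar x}.$$

An *optimum* always means a global one. Until section 4.5 we study the first version, for which the following classical fact is basic.

**Lemma 1.** *If $\pi_r>1$, then $\widetilde\Pi$ is defined and continuous on $\mathcal T$, and every admissible proposal has $\widetilde\pi_r>1>\widetilde\pi_{r+1}$.*

In particular, $r$ is then the minimum rank and an optimum exists.

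## 4 Thresholds for Indirect Rank-Minimization

### 4.1 Transfers Among Eigenvalues

A wrong proposal can look more dispersed than the truth only if it makes some leading eigenvalue larger. Define the total *gain* and the total *leakage* of a proposal as

$$u=\sum_{j\le r}\max(\widetilde\pi_j-\pi_j,\,0),\qquad \ell=\sum_{j>r}\widetilde\pi_j .$$

To borrow Okun's (1975) image, transfers among the leading eigenvalues are carried in a leaky bucket. Our main tool gives the least it can leak.

**Theorem 2.** *If $\pi_r>2$, then every admissible proposal satisfies*

$$\ell\ \ge\ (\pi_r-2)\,u .$$

*Moreover, $\ell=0$ only if $\widetilde\Theta=\Theta$, so the model is identified.*

The inequality holds on all of $\mathcal T$, however far the proposal is from the truth. The next lemma supplies the extreme cases. We write $x^{[k]}$ for $k$ copies of $x$.

**Lemma 3.** *Let $p\ge k\ge1$ be integers, let $\kappa=1+p/k$, and let $m\ge\kappa$ be an integer. Put $r=k+1$ and $n=m+k+p$. For every $\varepsilon>0$ there is an open set of models, each with an admissible proposal, such that*

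$$\boldsymbol\pi\ \text{ is within }\varepsilon\text{ of }\ (m,\kappa^{[k]},0,\dots,0),\qquad \widetilde{\boldsymbol\pi}\ \text{ is within }\varepsilon\text{ of }\ (m+k,1^{[p]},0,\dots,0).$$

These models have one large input and $k$ small ones, and $k$ of the outputs of the small inputs load very slightly on the large one. The proposal treats those $k$ outputs as extremely unreliable measures of the large input alone. Correcting for attenuation then makes them full members of its cluster, and the remaining $p$ outputs become nearly uncorrelated. In the limit, $u=k$ and $\ell=p-k=(\kappa-2)u$, so the coefficient in theorem 2 is sharp. The construction requires those $p$ outputs to have small communalities.

### 4.2 Additive Dispersion Functions

Since the mean of the $\widetilde\pi_j$ is one, maximizing $D_c$ amounts to minimizing $\sum_jf(\widetilde\pi_j)$, where $f(x)=x^c$ if $c<1$ and $f(x)=-x\ln x$ if $c=1$. More generally, let $f$ be any continuous, strictly concave function on $[0,\infty)$ with $f(0)=0$. Let $\sigma$ be a lower bound on the slopes of its chords over $[0,n]$, and define

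$$\tau(\kappa)=\frac{f(\kappa)-f(1)-\sigma}{\kappa-2}.$$

**Lemma 4.** *If $\pi_r>2$, then every admissible proposal satisfies*

$$\sum_{j=1}^nf(\widetilde\pi_j)-\sum_{j=1}^nf(\pi_j)\ \ge\ \sum_{j>r}\big[f(\widetilde\pi_j)-\tau(\pi_r)\,\widetilde\pi_j\big].$$

*If in addition $\tau(\pi_r)\le f(1)$, then $\Theta$ is the unique optimum.*

**Theorem 5.** *Suppose also that $f(x)/x\to0$ as $x\to\infty$, and let $\kappa_f$ be the unique root in $(2,\infty)$ of*

$$f(\kappa)=(\kappa-1)f(1).$$

*(a) If $\pi_r\ge\kappa_f$, then $\Theta$ is the unique optimum.*

*(b) For every $\varepsilon\in(0,1)$ there is an $r$ with the following property. For all large $n$, there is an open set of identified models with $\pi_r>\kappa_f-\varepsilon$ in which every optimum has more than $\max(1,\kappa_f-1-\varepsilon)\,r$ eigenvalues above $1-\varepsilon$.*

*In particular, for $D_c$ with $0<c<1$, the least threshold valid for all $n$ and $r$ is the root $\kappa_c$ of $\kappa^c=\kappa-1$.*

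The assumption on $f(x)/x$ loses nothing. Subtracting a multiple of $x$ from $f$ does not change the optimum, so any finite limit can be made zero. If the limit is $-\infty$, then $f(m+1)-f(m)\to-\infty$, and lemma 3 with $k=1$ and any $p\ge2$ shows that no threshold independent of $n$ exists.

### 4.3 The Theil Index

The recommended choice $c=1$ is of the latter kind. Let $\nu_n>2$ solve $\nu\ln\nu=1+\ln n$, so that $\nu_n\sim\ln n/\ln\ln n$.

**Theorem 6.** *Let $c=1$.*

*(a) If $\pi_r\ge\nu_n$, then $\Theta$ is the unique optimum.*

*(b) Fix $r\ge2$ and $\varepsilon\in(0,1)$. For all large $n$, there is an open set of identified models with $\pi_r>\nu_n-2/(r-1)$ in which every optimum has more than $(r-1)(\nu_n-1)-1$ eigenvalues above $1-\varepsilon$.*

*(c) Fix $\theta\in(0,1)$ and an integer $p\ge3$. For all large $n$, there is an identified model with $r=2$, $\Theta=\theta I$ and $\pi_2\ge p$ in which $\Theta$ is not an optimum.*

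With $r=2$, part (b) gives models in which both $n/r$ and $\pi_r$ tend to infinity, and so does the reported number of inputs. Part (c) shows that failure does not require small communalities.

These examples contradict theorem 10 of Goodrich (2009) when it is read as a statement about arbitrary sequences of models. Its proof discards bounded terms when comparing $\ln(n/r)$ with $\ln(n/k)$ for a rival rank $k$, but the difference between those logarithms is bounded too. Part (a) is a replacement, and its hypothesis is mild. For fixed $r$, it holds for large $n$ whenever $\pi_r$ grows like a positive power of $n$.

### 4.4 Other Dispersion Functions

As $c\to0$, the threshold $\kappa_c$ falls to 2. One might hope to go lower with an index that is not additive, such as the Gini coefficient. Recall that an index satisfies the transfer axiom if it is symmetric and strictly Schur-convex.

**Theorem 7.** *Let $n\ge5$ and $\varepsilon>0$, and take any continuous index of $\widetilde{\boldsymbol\pi}$ that satisfies the transfer axiom. There is an open set of identified models with $r=2$ and $\pi_2>2-\varepsilon$ in which $\Theta$ does not maximize the index.*

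Thus 2 is the infimum of the valid thresholds over all such indices, and the generalized entropy family approaches it.

### 4.5 The Second Version

Let $P$ be the orthogonal projector onto the column space of $\Theta^{-1/2}(I-\Theta)^{1/2}V$, and let $\mu=\max_iP_{ii}$ be the largest leverage of any output. Since $\mu\ge r/n$, a small $\mu$ is a strong form of the requirement that $n/r$ be large. Define

$$a_c(\delta)=1-c\,\delta^{c-1}\quad(c<1),\qquad a_1(\delta)=1+\ln\delta .$$

This quantity is positive exactly when $\delta$ exceeds $\delta^*_c=c^{1/(1-c)}$, where $\delta_1^*=1/e$.

**Theorem 8.** *Let $0<c\le1$, and consider the maximization of $D_c(\widetilde{\boldsymbol\delta})$.*

*(a) If $\mu<1$ and*

$$\mu+\frac{\mu}{\delta_r(1-\mu)^2}<a_c(\delta_r),$$

*then $\Theta$ is the unique optimum.*

*(b) If $0<\delta<\delta_c^*$, there is an $r$ such that, for all large $m$, some identified model has $n=rm$, $\mu=1/m$, $\pi_r=m$ and $\delta_1=\dots=\delta_r=\delta$, and yet $\Theta$ is not an optimum.*

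Hence $\delta^*_c$ is the sharp threshold, uniformly over $n$ and $r$, in the limit $\mu\to0$. In the models of part (b), the first version succeeds for large $m$ by theorems 5 and 6. So the two versions can disagree in a population that is identified and has arbitrarily many outputs per input.

### 4.6 Large Samples

**Corollary 9.** *Fix a model and an objective covered by one of theorems 5–8. If the sample correlation matrix converges in probability to $\Sigma$, then the distance from any sample optimum to the set of population optima converges in probability to zero.*

The IRMA is therefore consistent for $\Theta$ under each of our sufficient conditions, and it is inconsistent in each of our counterexamples.

## 5 Numerical Example

Table 1 evaluates the thresholds. Lowering $c$ from 0.9 to 0.5 improves the guarantee on $\pi_r$ considerably, while little remains to be gained below 0.25.

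**Table 1: Worst-Case Thresholds**

| $c$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| for $\pi_r$ | 2.08 | 2.22 | 2.62 | 3.63 | 6.06 | $\nu_n$ |
| for $\delta_r$, as $\mu\to0$ | 0.077 | 0.157 | 0.250 | 0.316 | 0.349 | 0.368 |

The bounds for $c=1$ are close even when $n$ is small. The larger welfare-state analysis in Goodrich (2009) has $n=13$, where $\pi_r\ge3.13$ guarantees success. Lemma 3 with $m=10$, $k=1$ and $p=2$ gives models with thirteen outputs whose positive eigenvalues are near $(10,3)$, and proposals whose leading eigenvalues are near $(11,1,1)$. Since

$$11\ln11\approx26.38\ >\ 26.32\approx10\ln10+3\ln3,$$

the Theil index prefers the wrong proposal. Lemma 10 in the appendix applies with $\rho\approx0.214$ and $\tau\approx0.269$. It gives an open set of these two-input models in which every optimum has at least three eigenvalues above 0.76. This is a statement about possible populations, and it implies nothing about the welfare-state data themselves.

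## 6 Conclusion

The IRMA rewards a proposal for producing null eigenvalues, but also for making large eigenvalues larger. Theorem 2 gives the worst-case rate of exchange between these two rewards. It converts the requirement that $c$ be sufficiently small into the explicit condition $c\le\ln(\pi_r-1)/\ln\pi_r$ for $\pi_r>2$, which cannot be weakened without assuming more about the model.

Some questions remain. The threshold on $\pi_r$ may be lower if the communalities are bounded away from zero, and we have not found the exact threshold for the second version at a fixed positive leverage. We have also said nothing about whether a numerical optimizer will reach the global optimum.

## Technical Appendix

We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue and $Y^+$ for the Moore–Penrose inverse. We use Sylvester's law of inertia, the Courant–Fischer theorem and Weyl's monotonicity theorem (see Horn and Johnson 2013). We also use the Schur complement criterion: if $Y\succeq0$ and $G\succ0$, then

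$$QGQ'\preceq Y\iff \operatorname{range}Q\subseteq\operatorname{range}Y\ \text{ and }\ Q'Y^+Q\preceq G^{-1}.\tag{1}$$

Throughout, $A=\Pi-I$. This matrix has a zero diagonal.

### Eigenvalues above one (lemma 1)

*Proof.* The matrix $A$ has $r$ positive eigenvalues, and the rest equal $-1$. It is nonsingular, so every row of $\Sigma$ has a nonzero off-diagonal entry. Hence the PSD matrix $\Sigma-\widetilde\Theta$ has a positive diagonal, and $\widetilde\Pi$ is defined and continuous. Comparing entries gives

$$\widetilde\Pi=I+W^{1/2}AW^{1/2},\qquad W=(I-\Theta)(I-\widetilde\Theta)^{-1}.\tag{2}$$

Sylvester's law completes the proof. □

### The transfer inequality (theorem 2)

*Proof.* Write $W^{-1}=I+C-B$, where $B$ and $C$ are non-negative diagonal matrices with disjoint supports. Then $B\prec I$ and $W^{-1}=(I+C)(I-B)$. By (2), admissibility implies

$$\Pi+C\succeq B.\tag{3}$$

For any positive definite $X$, diagonal or not, let $\alpha_j(X)=\lambda_j(X^{-1/2}AX^{-1/2})$. Thus $\pi_j=1+\alpha_j(I)$ and $\widetilde\pi_j=1+\alpha_j(W^{-1})$. For $j\le r$, $\alpha_j(X)$ is positive, and the Courant–Fischer formula for the quotient $z'Az/z'Xz$ shows that it is non-increasing in $X$. We will prove that

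$$u\le\operatorname{tr}B\qquad\text{and}\qquad \ell\ge(\pi_r-2)\operatorname{tr}B.\tag{4}$$

*Step 1: the gain is at most $\operatorname{tr}B$.* Let $\Pi^\circ=I+(I+C)^{-1/2}A(I+C)^{-1/2}$, which has trace $n$. Since $I+C$ dominates both $I$ and $W^{-1}$, we have $\lambda_j(\Pi^\circ)\le\min(\pi_j,\widetilde\pi_j)$ for $j\le r$. Therefore

$$u\le\sum_{j\le r}\big[\widetilde\pi_j-\lambda_j(\Pi^\circ)\big]=\sum_{j>r}\big[\lambda_j(\Pi^\circ)-\widetilde\pi_j\big].$$

The matrix $\Pi^\circ-B=(I-B)^{1/2}\widetilde\Pi(I-B)^{1/2}$ has the same eigenvalues as $\widetilde\Pi^{1/2}(I-B)\widetilde\Pi^{1/2}\preceq\widetilde\Pi$. So $\widetilde\pi_j\ge\lambda_j(\Pi^\circ-B)$ for all $j$. The $n$ differences $\lambda_j(\Pi^\circ)-\lambda_j(\Pi^\circ-B)$ are non-negative and sum to $\operatorname{tr}B$. This proves the first half of (4).

*Step 2: a family of lower bounds on the leakage.* Suppose $0\prec X\preceq W^{-1}$ and $A+X\succeq0$. Then $\alpha_j(X)\ge-1$ for all $j$, and so

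$$\ell=n-r-\sum_{j\le r}\alpha_j(W^{-1})\ \ge\ n-r-\sum_{j\le r}\alpha_j(X)\ \ge\ -\sum_{j=1}^n\alpha_j(X)=-\operatorname{tr}(X^{-1}A).\tag{5}$$

This bound is zero for diagonal $X$, so we need an $X$ that is not diagonal.

*Step 3: the choice of $X$.* We may assume $B\ne0$. Partition the outputs so that $B=\operatorname{diag}(B_1,0)$ with $B_1\succ0$, and $C=\operatorname{diag}(0,C_2)$. The second block is nonempty by (3), since $\Pi$ is singular. Let $J=\begin{bmatrix}I\\0\end{bmatrix}$, so that $B=JB_1J'$. By (1) and (3), the matrix $Z=(\Pi+C)^+J$ satisfies

$$(\Pi+C)Z=J,\qquad Z'(\Pi+C)Z\preceq B_1^{-1}.$$

We may assume that the last inequality is strict. Indeed, our proof of the second half of (4) uses admissibility only through (3), so we can replace $B$ by $tB$ with $0<t<1$ and then let $t\to1$.

Put $\Xi=\Pi Z=J-CZ$. It has the form $\Xi=\begin{bmatrix}I\\L\end{bmatrix}$, where $L=-C_2Z_2$ and $Z_2$ is the lower block of $Z$. The columns of $\Xi$ are independent and lie in the range of $\Pi$, so $\Gamma=(\Xi'\Pi^+\Xi)^{-1}$ exists. We have

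$$\Gamma^{-1}+L'C_2^+L=Z'\Pi Z+Z'CZ\prec B_1^{-1}.$$

Thus $F=B_1^{-1}-\Gamma^{-1}$ is positive definite, which gives $\Gamma\succ B_1$. Two applications of (1) give

$$\Xi\Gamma\Xi'\preceq\Pi,\qquad LF^{-1}L'\preceq C_2.\tag{6}$$

Take $X=\operatorname{diag}(I-B_1,\ I+LF^{-1}L')$. By (6), $0\prec X\preceq W^{-1}$. For a vector $z$ with blocks $z_1,z_2$, set $y=L'z_2$. Then (6) also gives

$$z'(A+X)z\ \ge\ (z_1+y)'\Gamma(z_1+y)+y'F^{-1}y-z_1'B_1z_1 .$$

The minimum over $y$ of the sum of the first two terms is $z_1'(\Gamma^{-1}+F)^{-1}z_1=z_1'B_1z_1$. Hence $A+X\succeq0$, and (5) applies.

*Step 4: evaluating the bound.* Put $M=L'L$, $R=M-\Gamma^{-1}$ and $G=(F+M)^{-1}=(B_1^{-1}+R)^{-1}\succ0$. Then

$$X^{-1}=\operatorname{diag}\big((I-B_1)^{-1},\ I-LGL'\big).$$

The diagonal of $A$ is zero, and its lower right block satisfies $A_{22}\succeq L\Gamma L'-I$ by (6). Using these facts and then $\Gamma\succ B_1$,

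$$\begin{aligned}
\ell\ \ge\ \operatorname{tr}(GL'A_{22}L)&\ \ge\ \operatorname{tr}\big[G(M\Gamma M-M)\big]=\operatorname{tr}\big[G(R\Gamma R+R)\big]\\
&\ \ge\ \operatorname{tr}\big[G(RB_1R+R)\big]=\operatorname{tr}\big[G(R+B_1^{-1})B_1R\big]=\operatorname{tr}(B_1R).
\end{aligned}$$

Since $\pi_r\Pi^+\preceq I$, we have $\pi_r\Gamma^{-1}\preceq\Xi'\Xi=I+M$. That is, $R\succeq(\pi_r-1)\Gamma^{-1}-I$. By (6), $\Gamma_{ii}\le\Pi_{ii}=1$, so $(\Gamma^{-1})_{ii}\ge1/\Gamma_{ii}\ge1$. Hence $R_{ii}\ge\pi_r-2$ for every $i$. As $B_1$ is diagonal, this proves the second half of (4).

*Step 5: uniqueness.* If $\ell=0$, then $B=0$ by (4), and $\Pi+C$ has rank $r$. So the range of $C$ lies in that of $\Pi$. If some $C_{ii}>0$, the coordinate vector $e_i$ lies in the range of $\Pi$, and $1=e_i'\Pi e_i\ge\pi_r$, a contradiction. Thus $W=I$ and $\widetilde\Theta=\Theta$. □

### The extreme models (lemma 3)

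*Proof.* Any $p$ non-negative numbers that sum to $p$ are the eigenvalues of a correlation matrix (the Schur–Horn theorem; see Davies and Higham 2000). Factoring one with $k$ eigenvalues equal to $p/k$ gives unit vectors $q_1,\dots,q_p\in\mathbb R^k$ with $\sum_jq_jq_j'=(p/k)I$. For $s,t\in(0,1)$, define $V$ and a diagonal $W$ as follows.

| Number of outputs | Row of $V$ | Entry of $W^{1/2}$ |
|---|---|---|
| $m$ | $(1,\ 0)$ | $t$ |
| $k$ | $(s,\ \sqrt{1-s^2}\,e_i')$ for $i=1,\dots,k$ | $t/s$ |
| $p$ | $(0,\ q_j')$ for $j=1,\dots,p$ | $s^2$ |

As $s\to0$, $V'V\to\operatorname{diag}(m,\kappa I_k)$, which gives the claim about $\boldsymbol\pi$.

In $I+W^{1/2}AW^{1/2}$, every off-diagonal entry among the first $m+k$ outputs equals $t^2$. Every other off-diagonal entry is at most $s$ in absolute value. So as $s\to0$ this matrix tends to

$$\operatorname{diag}\big(t^2\mathbf 1\mathbf 1'+(1-t^2)I_{m+k},\ I_p\big).$$

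The limit is positive definite, and its eigenvalues tend to $(m+k,1^{[p]},0,\dots,0)$ as $t\to1$. Choose $t$ near one, then $s$ near zero, and then any $\Theta$ with $0<1-\Theta_{ii}<\min(1,W_{ii})$.

The proposal $\widetilde\Theta=I-(I-\Theta)W^{-1}$ has diagonal entries in $(0,1)$ and satisfies (2) with $\widetilde\Pi\succ0$, so it is admissible. With $W$ held fixed, all these conditions persist under small changes to $(V,\Theta)$. □

### Comparing objective values (lemma 4)

*Proof.* The leading eigenvalues that rise gain $u$ in total, along chords of $f$ with slope at least $\sigma$. Those that fall lose $u+\ell$ in total. Each falls from at least $\pi_r$ to at least one, by lemma 1. By concavity, the corresponding chord has slope at most $\beta=(f(\pi_r)-f(1))/(\pi_r-1)$. Since $\beta\ge\sigma$, theorem 2 gives

$$\sum_{j\le r}\big[f(\widetilde\pi_j)-f(\pi_j)\big]\ \ge\ \sigma u-\beta(u+\ell)\ \ge\ -\Big(\beta+\frac{\beta-\sigma}{\pi_r-2}\Big)\ell=-\tau(\pi_r)\,\ell .$$

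Adding the trailing terms proves the inequality. If $\widetilde\Theta\ne\Theta$, the trailing eigenvalues lie in $[0,1)$ and are not all zero. Strict concavity gives $f(x)>f(1)x$ on $(0,1)$, which proves the last claim. □

### Counting spurious eigenvalues

The following lemma says that an optimum must have about as many spurious eigenvalues as the proposal in lemma 3.

**Lemma 10.** *Take $m,k,p,\kappa$ as in lemma 3, with $p>k$. Let $\tau=\tau(\kappa)$ and $x_0\in(0,1)$, and suppose*

$$f(x_0)>\tau x_0\qquad\text{and}\qquad \rho:=f(m+k)-f(m)-k\sigma<\tau-f(1).$$

*Then there is an open set of identified models, with $\pi_r$ as close to $\kappa$ as desired, in which every optimum has at least $p+1$ eigenvalues above $x_0$.*

*Proof.* Put $g=\tau-f(1)$, so that $g>\rho\ge0$. At the two limiting spectra in lemma 3, the left side of lemma 4 equals

$$f(m+k)+pf(1)-f(m)-kf(\kappa)=\rho-(p-k)g<-(p-k-1)g .$$

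Choose $\varepsilon$ in lemma 3 small enough that $\pi_r>2$ and the following hold, where $\tau_*=\tau(\pi_r)$ and $g_*=\tau_*-f(1)$. First, $g_*>0$ and $f(x_0)>\tau_*x_0$. Second, the proposal of lemma 3 makes the left side of lemma 4 less than $-(p-k-1)g_*$.

The concave function $f(x)-\tau_*x$ is non-negative on $[0,x_0]$ and at least $-g_*$ on $[0,1]$. By lemma 4, any proposal with at most $p-k-1$ trailing eigenvalues above $x_0$ is therefore worse than the proposal of lemma 3. So an optimum has at least $p-k$ of them, in addition to $k+1$ leading eigenvalues above one. Identification follows from theorem 2. □

### The threshold for additive indices (theorem 5)

*Proof.* A strictly concave $f$ with $f(x)/x\to0$ is strictly increasing, so we take $\sigma=0$. The concave function $f(\kappa)-(\kappa-1)f(1)$ is positive at $\kappa=2$ and tends to $-\infty$. Hence it has one root $\kappa_f>2$, and for $\kappa>2$ we have $\tau(\kappa)\le f(1)$ exactly when $\kappa\ge\kappa_f$. Lemma 4 gives (a).

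For (b), let $x_0=1-\varepsilon$. As $\kappa\uparrow\kappa_f$, $\tau(\kappa)\to f(1)<f(x_0)/x_0$. So we can choose a rational $\kappa$ with $\max(2,\kappa_f-\varepsilon)<\kappa<\kappa_f$ and $f(1)<\tau(\kappa)<f(x_0)/x_0$. Write $\kappa=1+p/k$ with $k$ so large that $(p+1)/(k+1)>\kappa_f-1-\varepsilon$. Since $\rho\le kf(m)/m\to0$, lemma 10 applies for all large $m$, with $r=k+1<p+1$. □

### The threshold for the Theil index (theorem 6)

*Proof.* For $f(x)=-x\ln x$ take $\sigma=-1-\ln n$, and write $\nu=\nu_n$. Then $f(1)=0$ and

$$\tau(\kappa)=\frac{\nu\ln\nu-\kappa\ln\kappa}{\kappa-2}.$$

Part (a) follows from lemma 4.

For (b), let $k=r-1$, and let $\kappa$ be the multiple of $1/k$ in $(\nu-2/k,\ \nu-1/k]$. Put $p=k(\kappa-1)$ and $m=n-k\kappa$. For large $n$ we have $p>k$, $m\ge\kappa$ and

$$\frac1{k\nu}\le\tau(\kappa)\le\frac{2(1+\ln\nu)}{\nu-4},\qquad \rho=\int_m^{m+k}\ln\frac nx\,dx\le\frac{k^2\kappa}{m}.$$

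Thus $\tau(\kappa)\to0$ and, since $\nu^2/n\to0$, eventually $\rho<\tau(\kappa)$. Lemma 10 applies with $x_0=1-\varepsilon$, and $p+1>k(\nu-1)-1$.

For (c), let $V$ have $m\ge p$ rows $(1,0)$, one row $(1,1)/\sqrt2$ indexed by $0$, and $p$ rows $(0,1)$. Then $V'V\succeq pI$, so $\pi_2\ge p>2$ and the model is identified. Also $\pi_1=m+\tfrac12+o(1)$ as $m\to\infty$.

Put $d=\theta/(1-\theta)$ and $b=d/(2p+2d)$. Define a proposal by $W^{-1}=I+C-B$, where $C$ equals $d$ on the last $p$ outputs, $B$ equals $b$ on output $0$, and both vanish elsewhere. Then $\widetilde\Theta\succeq0$. Let $v_1,v_2$ be the columns of $V$. If $y$ is the sum of the last $p$ entries of a vector $z$, then

$$z'(v_2v_2'+C-B)z\ \ge\ (z_0/\sqrt2+y)^2+dy^2/p-bz_0^2\ \ge\ 0,$$

by minimizing over $y$. Hence $\widetilde\Pi\succeq W^{1/2}v_1v_1'W^{1/2}$. The proposal is therefore admissible, and

$$\widetilde\pi_1\ge m+\frac1{2(1-b)}\ge m+\frac12+\frac b2 .$$

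In each of $\Pi$ and $\widetilde\Pi$ the first $m$ rows coincide. So each has at most $p+1$ positive eigenvalues besides the first, and they sum to at most $p+1$. It follows that

$$\sum_j\widetilde\pi_j\ln\widetilde\pi_j-\sum_j\pi_j\ln\pi_j\ \ge\ \big(b/2-o(1)\big)\ln m-O(1),$$

which is positive for large $m$. □

### Indices satisfying the transfer axiom (theorem 7)

*Proof.* Apply lemma 3 with $p=k=1$ and $m=n-2$. The vector $(n-1,1,0,\dots,0)$ strictly majorizes $(n-2,2,0,\dots,0)$. By continuity, there is an open set of models with $\pi_2>\max(1,2-\varepsilon)$ in which the index prefers a wrong proposal to $\Theta$.

Restrict this set to the dense open subset in which no two rows of $V$ are parallel. These models are identified, by the argument of Anderson and Rubin (1956). Given $i$, choose four other distinct outputs $j_1,\dots,j_4$. If $\Sigma-\widetilde\Theta$ has rank at most two, its minor with rows $i,j_1,j_2$ and columns $i,j_3,j_4$ vanishes. The only unknown in that minor is $\widetilde\Theta_{ii}$, and its cofactor is nonzero. Hence $\widetilde\Theta_{ii}=\Theta_{ii}$. □

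### The second version (theorem 8)

*Proof of (a).* Let $K=I-\Theta^{1/2}\Sigma^{-1}\Theta^{1/2}$, and define $\widetilde K$ likewise from $\widetilde\Theta$. Then $K$ has the same range as $P$, $0\preceq K\preceq P$, and $0\preceq\widetilde K\preceq I$. Since $\mu<1$, $\Sigma$ is not diagonal, so $t=\sum_j\delta_j$ and $\widetilde t=\sum_j\widetilde\delta_j$ are positive.

*Step 1: removing the normalization.* Define

$$\varphi(x)=x^c-\frac{c\sum_j\delta_j^c}{t}\,x\quad(c<1),\qquad \varphi(x)=x(1+h-\ln x)\quad(c=1),$$

where $h=t^{-1}\sum_j\delta_j\ln\delta_j$, and $\widetilde h$ is defined likewise. It suffices to show that $\sum_j\varphi(\widetilde\delta_j)>\sum_j\varphi(\delta_j)$ whenever $\widetilde\Theta\ne\Theta$. In the two cases this inequality gives, respectively,

$$\frac{\sum_j\widetilde\delta_j^c}{\sum_j\delta_j^c}>1+c\Big(\frac{\widetilde t}{t}-1\Big)\ge\Big(\frac{\widetilde t}t\Big)^c\qquad\text{and}\qquad h-\widetilde h>\frac t{\widetilde t}-1\ge\ln\frac t{\widetilde t}.$$

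Each of these says that $D_c(\widetilde{\boldsymbol\delta})<D_c(\boldsymbol\delta)$.

The function $\varphi$ is concave, with $\varphi(0)=0$, $\varphi\le1$ on $[0,1]$, and $\varphi(1)\ge a_c(\delta_r)>0$. Let $\psi$ equal $\varphi$ on $[\delta_r,1]$ and equal its chord on $[0,\delta_r]$. Then $\psi$ is concave, $\psi\le\varphi$, and all slopes of $\psi$ are at most $1/\delta_r$. Also $\psi(K)=\varphi(K)\preceq P$.

*Step 2: bounding the increases in the error variances.* Write $\widetilde\Theta\Theta^{-1}=(I-E)(I-B)^{-1}$, where $E\preceq I$ and $B\prec I$ are non-negative diagonal matrices with disjoint supports. Put $H=(I-E)^{1/2}$ and $K^\circ=HKH+E$. Then

$$K^\circ-B=(I-B)^{1/2}\widetilde K(I-B)^{1/2}\succeq0,\tag{7}$$

so $B\preceq HPH+E$. Let $N=I-P$. Multiplying on the left by $NH$ and on the right by $HN$ gives

$$NBN\preceq NEPEN+N(E-E^2)N\preceq NEN .$$

If $B_{ii}>0$ then $E_{ii}=0$, and the $i$th diagonal entry yields $(1-\mu)^2B_{ii}\le\sum_jE_{jj}P_{ij}^2$. Since $\sum_iP_{ij}^2=P_{jj}\le\mu$, summing over these $i$ gives

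$$(1-\mu)^2\operatorname{tr}B\le\mu\operatorname{tr}E.\tag{8}$$

*Step 3: comparing the spectra.* By (7), $\widetilde\delta_j\ge\lambda_j(K^\circ-B)$. The numbers $1-\widetilde\delta_j$ are the eigenvalues of $(I-K)^{1/2}\widetilde\Theta\Theta^{-1}(I-K)^{1/2}$, and $\widetilde\Theta\Theta^{-1}\succeq H^2$, so also $\widetilde\delta_j\le\lambda_j(K^\circ)$. The slope bound on $\psi$ now gives

$$\operatorname{tr}\psi(\widetilde K)\ge\operatorname{tr}\psi(K^\circ)-\operatorname{tr}B/\delta_r .$$

For a unit eigenvector $y$ of $K^\circ$, the eigenvalue $y'HKHy+y'Ey$ is a weighted average of the eigenvalues of $K$ and the number one. Applying Jensen's inequality and summing over an orthonormal eigenbasis gives

$$\operatorname{tr}\psi(K^\circ)\ \ge\ \operatorname{tr}\big[(I-E)\psi(K)\big]+\psi(1)\operatorname{tr}E\ \ge\ \operatorname{tr}\varphi(K)+\big(a_c(\delta_r)-\mu\big)\operatorname{tr}E .$$

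Combining these bounds with (8),

$$\operatorname{tr}\varphi(\widetilde K)-\operatorname{tr}\varphi(K)\ \ge\ \Big(a_c(\delta_r)-\mu-\frac{\mu}{\delta_r(1-\mu)^2}\Big)\operatorname{tr}E .$$

This is positive unless $E=0$. In that case (8) gives $B=0$, so $\widetilde\Theta=\Theta$. □

*Proof of (b).* Let $\Pi$ consist of $r$ diagonal blocks of ones, each of order $m\ge3$. Then $\mu=1/m$ and $\pi_r=m$ for $\Theta=\theta I$, and the model is identified by theorem 2. Choose $\theta$ so that $m(1-\theta)/\theta=\delta/(1-\delta)$, which makes $K=\delta P$.

Setting one error variance to zero is admissible. It changes the positive eigenvalues from $(\delta^{[r]})$ to $(1,\delta^{[r-1]},\delta(1-1/m))$, which tends to $(1,\delta^{[r]})$ as $m\to\infty$.

For given $n$, $D_c(\mathbf x)$ is a decreasing function of $\ln\sum_jx_j^c-c\ln\sum_jx_j$ when $c<1$, and of the Shannon entropy of $\mathbf x/\sum_jx_j$ when $c=1$. Neither quantity depends on the number of zeros in $\mathbf x$. Passing from $(\delta^{[r]})$ to $(1,\delta^{[r]})$ changes them by

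$$\frac{\delta^{1-c}-c}{r\delta}+O(r^{-2})\qquad\text{and}\qquad\frac{1+\ln\delta}{r\delta}+O(r^{-2}),$$

respectively. Since $\delta<\delta_c^*$, the change is negative for large $r$. Fix such an $r$ and take $m$ large. □

### Large samples (corollary 9)

*Proof.* It suffices to treat a deterministic sequence of correlation matrices $S\to\Sigma$. On admissible pairs $(S,\widetilde\Theta)$, the objective is continuous at every point of $\{\Sigma\}\times\mathcal T$. This holds by lemma 1 for the first version, and because $\Sigma$ is not diagonal for the second.

Sample optima are bounded, and their limit points lie in $\mathcal T$. Since $\Sigma\succ0$, there are $\varepsilon_S\to0$ with $S\succeq(1-\varepsilon_S)\Sigma$. So for every $\widetilde\Theta\in\mathcal T$, the proposal $(1-\varepsilon_S)\widetilde\Theta$ is admissible for $S$. Passing to the limit shows that each limit point of sample optima is at least as good as $\widetilde\Theta$, and hence is a population optimum. □
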